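\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE When Can a Mean-Field Equilibrium Be Played Without a Coordinator? Uniqueness, Topology, and a $\log N$ Threshold in Finite-State Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the nodes of a large network can play an approximate equilibrium if nobody announces the initial state distribution to them. We consider finite-state multiclass games with Lipschitz data and convex control costs, in which no action can switch off a transition. The game is played by $N$ well-mixed nodes, each of which observes at most $b$ others over links chosen by the designer. For $1\ll b\ll\log N$, the least worst-case regret converges to a number $\Gamma(T)$ that depends only on the mean-field game and the horizon $T$. For $b\gg\log N$ it converges to zero, provided that some transition can be used for signaling. When best responses are Lipschitz and all states are accessible, we prove that $\Gamma$ vanishes at all horizons up to $T_0$ if and only if every set of mean-field equilibria up to that horizon is cell-like. For real-analytic games, this holds if and only if the equilibrium is always unique. In such games, uniqueness is therefore necessary both for distributed play and for a law of large numbers for Markov perfect equilibria, when these are required uniformly in the initial distribution at each horizon up to $T_0$. Finally, we show that $\Gamma(T)>0$ for some parameters of the Internet of Battlefield Things misinformation game of Abuzainab and Saad, with acceptance probabilities bounded away from $0$ and $1$.
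\end{abstract}

\section{Introduction}

Mean-field games \cite{HMC,LL} appeal to network designers because they replace central control by a rule that each node follows on its own. Abuzainab and Saad \cite{AS} use this idea against misinformation in the Internet of Battlefield Things (IoBT). Each node of a random graph computes a mean-field equilibrium (MFE) by a forward backward sweep, and uses it to decide how much incoming data to inspect. The computation is restarted from the current state distribution in every time window. Two things are taken for granted in this scheme. The first is that all nodes know the state distribution, although an attacker can alter it and a node sees only a few other nodes. The second is that all nodes arrive at the same equilibrium, although uniqueness is left open in \cite{AS}. We show that the two issues are closely tied.

Several lines of work give sufficient conditions for a mean-field description to be valid. In \cite{GMS} and \cite{AS}, equilibria of finite-state games are shown to converge to the MFE over short horizons. In \cite{CDLL,BC,CP}, convergence over any horizon is derived from a regular solution of the master equation. A Lipschitz solution of that equation is known to force uniqueness (see \cite[Sec.~3.2]{CDFP}), and a recent uniqueness criterion for non-separable Hamiltonians is given in \cite{CDF}. Without uniqueness, Lacker \cite{Lacker} identifies the limits of closed-loop equilibria of diffusion games as weak equilibria. The works \cite{CDFP,HL} analyze two-state games with several equilibria, and in \cite{CDFP} the limiting value function is discontinuous. On sparse graphs, locality of equilibria is proved for linear-quadratic games in \cite{LS}, under a contraction condition in \cite{NT}, and under monotonicity in \cite{CR}. In \cite{HRT}, the efficiency of local coordination in a static symmetric game is tied to amenability of the network. In the learning literature, \cite{Perrin} assumes uniqueness and constructs a ``master policy'' that serves all initial distributions, and \cite{BA} runs such policies on local estimates of the mean field.

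However, these works treat particular games or give sufficient conditions. They do not say whether uniqueness is needed. One might expect that it is not. A designer could try to follow one branch of equilibria and ignore the others, to smooth its jumps at the price of a small regret, or to let the nodes reach agreement by watching each other.

The main contribution of this paper is a necessary and sufficient condition for distributed play. The results are as follows, with assumptions (A1)--(A4) stated in Section II.
\begin{itemize}
\item We introduce the \emph{selection gap} $\Gamma(T)$, the least worst-case exploitability of a policy that depends continuously on the initial distribution. Under (A1)--(A3), $\Gamma$ vanishes on $[0,T_0]$ if and only if all equilibrium sets with horizon at most $T_0$ are cell-like. For analytic games, this means that they are single points (Theorem \ref{thm:rigid}). No monotonicity, potential structure, or bound on the number of states is assumed.
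\item Under (A1), on well-mixed networks, $\Gamma(T)$ is exactly the limiting minimax regret of nodes that observe $b$ others, for $1\ll b\ll\log N$. The lower bound allows randomization, unlimited memory, and knowledge of the topology. Under (A4) the order $\log N$ is sharp (Theorem \ref{thm:finite}). On random graphs with bounded degrees of order $d$, these statements hold up to an error $O(d^{-1/4})$.
\item We obtain a converse to the convergence theorems. Under (A1)--(A3), one disconnected equilibrium set forces macroscopic randomness in every Markov perfect equilibrium of the finite game, at some horizon and some initial distribution (Corollary \ref{cor:main}).
\item We prove that $\Gamma(T)>0$ for suitable parameters of the IoBT game of \cite{AS}, with acceptance probabilities bounded away from $0$ and $1$ (Proposition \ref{prop:iobt}).
\end{itemize}

Some of the ideas have precedents. Studying equilibria through the projection of an equilibrium manifold goes back to Balasko \cite{Balasko} and to Kohlberg and Mertens \cite{KM}. Two-state equilibria are parametrized by their terminal distribution in \cite{CDFP}. That continuity can obstruct a discrete decision is Lamport's Buridan principle \cite{Lamport}. We control deviations by a change of measure, in the spirit of \cite{Lacker}, and our signaling protocol uses majority votes on expanders, as in \cite{MMP}. The main new step is a degree argument, run across horizons, which shows that accurate continuous selections must pass through \emph{every} equilibrium.

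Section II describes the model. Section III characterizes the games with zero gap, and Section IV treats finite networks. Section V applies the results to the IoBT, and Section VI concludes.

\section{System Model}

\subsection{State Dynamics and Costs}

Each node has a class $c$ in a finite set $\mathcal C$ and a state $x$ in a finite set $\mathcal S$, with $|\mathcal S|\ge2$. It chooses actions in a compact convex subset $A$ of a Euclidean space. Class $c$ contains a share $\pi_c>0$ of the nodes and a share $w_c>0$ of the link ends. The state distributions of the classes form a point $m=(m_c)$ of the polytope $\Delta=\mathcal P(\mathcal S)^{\mathcal C}$. We identify the affine hull of $\Delta$ with $\R^n$, write $\Delta^\circ$ for the interior of $\Delta$, and use the $\ell^1$ norm $|\cdot|$.

A node is affected by the others through a \emph{field} $\theta\in\mathcal P(\mathcal C\times\mathcal S)$, the distribution of the class and state found at the other end of a link. The distribution $m$ produces the field $\theta(m)=(w_cm_c(x))_{c,x}$. A node jumps from $x$ to $y\ne x$ at rate $G_c(x,y,a,\theta)\ge0$. It pays a running cost $v_c(x,a,\theta)$ and a terminal cost $g_c(x,\theta)$. For $u\in\R^{\mathcal C\times\mathcal S}$, put
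\begin{align*}
H_c(x,a,u,\theta)&=v_c(x,a,\theta)+\sum_{y\ne x}G_c(x,y,a,\theta)\,(u_c(y)-u_c(x)),\\
h_c(x,u,\theta)&=\min_{a\in A}H_c(x,a,u,\theta).
\end{align*}

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] The functions $G,v,g$ are continuous, and Lipschitz in $\theta$ uniformly in $a$. The rates are affine in $a$, and $v$ is convex in $a$. There is a constant $K$ such that $G_c(x,y,a,\theta)\le KG_c(x,y,a',\theta)$ for all arguments.
\item[(A2)] $H_c$ has a minimizer $a^*_c(x,u,\theta)$ that is locally Lipschitz in $(u,\theta)$, and all minimizers give the same rates.
\item[(A3)] Every solution of the Kolmogorov equation \eqref{eq:kolm} below lies in $\Delta^\circ$ at all times $t>0$.
\item[(A4)] There are a class $c^\circ$, states $x^\circ\ne y^\circ$, and actions $a^+,a^-$ such that $G_{c^\circ}(x^\circ,y^\circ,a^+,\theta)>G_{c^\circ}(x^\circ,y^\circ,a^-,\theta)$ for all $\theta$. In class $c^\circ$, the state $x^\circ$ can be reached from every state along transitions whose rates are positive for all $(a,\theta)$.
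\end{itemize}

Assumption (A1) is in force throughout, and the others are invoked where needed. A game satisfying (A2) is \emph{analytic} if $h$, $g$, and the optimal rates $G_c(x,y,a_c^*(x,u,\theta),\theta)$ extend real-analytically to neighborhoods of their domains. For example, a game with finitely many pure actions, data analytic in $\theta$, and an entropy penalty on mixed actions is analytic, because $a^*$ is then a softmax.

\section{Mean-Field Game with an Unannounced Initial Distribution}

\subsection{Game Formulation}

A \emph{policy} is a measurable map $\alpha:[0,T]\to A^{\mathcal C\times\mathcal S}$. Policies carry the $L^1$ distance. The flow $\mu=\mu^{m,\alpha}$ in $\Delta$ solves
\begin{equation}\label{eq:kolm}
\dot\mu=f(\mu,\alpha(t)),\quad \mu(0)=m,\qquad f_c(\mu,a)(y)=\sum_x\mu_c(x)\,G_c(x,y,a_c(x),\theta(\mu)),
\end{equation}
where the diagonal entries of $G_c$ make its rows sum to zero. The value function $u=u^\mu$ of a node facing this flow solves the Hamilton--Jacobi equation
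\begin{equation}\label{eq:hj}
-\dot u=h(u,\theta(\mu)),\qquad u(T)=g(\theta(\mu(T))).
\end{equation}
The average cost of the population is
\[
J(m,\alpha)=\sum_{c,x}\pi_c\Big[\int_0^T\mu_c(t,x)\,v_c(x,\alpha_c(t,x),\theta(\mu(t)))\,dt+\mu_c(T,x)\,g_c(x,\theta(\mu(T)))\Big].
\]
The \emph{exploitability} is the average gain from a best response:
\begin{align}
\Ex_T(m,\alpha)&=J(m,\alpha)-\sum_{c,x}\pi_cm_c(x)u_c(0,x)\nonumber\\
&=\sum_{c,x}\pi_c\int_0^T\mu_c(t,x)\big[H_c(x,\alpha_c(t,x),u,\theta(\mu))-h_c(x,u,\theta(\mu))\big]dt\ \ge0.\label{eq:expl}
\end{align}
The second line follows by differentiating $\sum_x\mu_c(t,x)u_c(t,x)$. By Gronwall's inequality, $\mu$, $u$, and $\Ex_T$ are continuous in $(m,\alpha)$. An \emph{MFE from $m$} is a flow $\mu^{m,\alpha}$ with $\Ex_T(m,\alpha)=0$. The \emph{selection gap} is
\begin{equation}\label{eq:gap}
\Gamma(T)=\inf_{\sigma}\ \max_{m\in\Delta}\ \Ex_T(m,\sigma(m)),
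\end{equation}
where $\sigma$ ranges over the continuous maps from $\Delta$ to policies. No modulus of continuity is imposed, and selections at different horizons need not be related.

\subsection{Structure of the Mean-Field Equilibria}

Assume (A2), and let $\Pi:\R^n\to\Delta$ be the Euclidean projection. For $z\in\R^n$, consider the following system, in which $r$ is the remaining time and $\vartheta=\theta(\Pi\mu)$:
\begin{equation}\label{eq:shoot}
\frac{d\mu}{dr}=-f(\Pi\mu,a^*(u,\vartheta)),\qquad \frac{du}{dr}=h(u,\vartheta),\qquad \mu|_{r=0}=z,\quad u|_{r=0}=g(\theta(\Pi z)).
\end{equation}
The vector field is locally Lipschitz, $f$ is bounded by some $M$, and $h$ grows at most linearly in $u$. Hence the \emph{shooting map} $\Phi_r(z)=\mu|_r$ is defined for all $r\ge0$, is locally Lipschitz in $z$, and satisfies
\begin{equation}\label{eq:speed}
\Phi_0=\mathrm{id},\qquad |\Phi_r(z)-\Phi_{r'}(z)|\le M|r-r'|.
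\end{equation}
In particular $\Phi_r$ is proper, and it is onto by Brouwer's theorem.

Fix $T$, and let $\alpha^z$ be the policy $a^*(u,\vartheta)$ along \eqref{eq:shoot}, read in calendar time $t=T-r$. It depends continuously on $z$. Suppose that $\Phi_T(z)=m\in\Delta$. Both $t\mapsto\Phi_{T-t}(z)$ and $\mu^{m,\alpha^z}$ solve $\dot\mu=f(\Pi\mu,\alpha^z)$ from $m$. They therefore coincide, and by \eqref{eq:expl} they form an MFE. Conversely, by \eqref{eq:expl} and (A2), every MFE solves \eqref{eq:shoot} with $z=\mu(T)$. Thus the equilibria from $m$ correspond bijectively, through their terminal distributions, to the points of the nonempty compact \emph{equilibrium set}
\[
F_T(m)=\Phi_T^{-1}(m).
\]
Solutions that start in $\Delta$ stay there in calendar time. Hence any other locally Lipschitz extension of the system beyond $\Delta$ gives the same sets $F_T(m)$.

A nonempty compact set in $\R^n$ is \emph{cell-like} if it can be contracted to a point inside each of its neighborhoods. Points and compact convex sets are cell-like. Circles and disconnected sets are not.

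\begin{thm}\label{thm:rigid}
Assume (A1)--(A3), and let $T_0>0$. The following are equivalent.
\begin{enumerate}
\item $\Gamma(T)=0$ for every $T\le T_0$.
\item $F_T(m)$ is cell-like for every $T\le T_0$ and every $m\in\Delta$.
\end{enumerate}
They imply that, for each $T\le T_0$, the MFE is unique for Lebesgue-almost every $m$. If the game is analytic, they are equivalent to:
\begin{enumerate}
\item[3)] The MFE is unique for every $T\le T_0$ and every $m\in\Delta$.
\end{enumerate}
\end{thm}

Besides Brouwer degree and Poincar\'e duality, we use three published results.
\begin{itemize}
\item[(T1)] A nonempty compact $F\subset\R^n$ is cell-like if each open $V\supset F$ contains an open $U\supset F$ such that the inclusion $U\to V$ is zero on reduced integral homology and every loop in $U$ is null-homotopic in $V$ \cite{Lacher70,Lacher77}.
\item[(T2)] Given an upper semicontinuous map from a compact polyhedron to cell-like subsets of $\R^n$, every neighborhood of its graph contains the graph of a continuous function \cite{GGK}.
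\item[(T3)] A nonempty compact real-analytic set of dimension $j$ is triangulable \cite{Loj} and has nonzero $j$-th homology modulo $2$ \cite{BH}.
\end{itemize}

\begin{proof}
An \emph{$\eps$-section at $T$} is a continuous map $s:\Delta\to\R^n$ with $|\Phi_T(s(m))-m|\le\eps$ for all $m$. Put $\Omega_t=\Phi_t^{-1}(\Delta^\circ)$. This set is open and bounded, and (A3) gives
\begin{equation}\label{eq:nest}
\Phi_T^{-1}(\Delta)\subset\Omega_t\qquad\text{for }t<T.
\end{equation}
We need two lemmas.

\begin{lem}\label{lem:section}
$\Gamma(T)=0$ if and only if $\eps$-sections at $T$ exist for every $\eps>0$.
\end{lem}
\begin{proof}See Appendix A.\end{proof}

\begin{lem}\label{lem:degree}
Suppose that 1) holds. Let $t\le T_0$, and let $Q\subset\Omega_t$ be compact. If $\eps$ is small enough, then every $\eps$-section $s$ at $t$ satisfies $s(\partial\Delta)\cap Q=\emptyset$, and $\deg(s,\Delta^\circ,\cdot)$ is constant on $Q$ and equal to $1$ or $-1$.
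\end{lem}
\begin{proof}See Appendix B.\end{proof}

If 2) holds, apply (T2) to $m\mapsto F_T(m)$, which has a compact graph. This gives $\eps$-sections for all $\eps$, and Lemma \ref{lem:section} gives 1).

Now assume 1). Fix $0<T\le T_0$, $m\in\Delta$, and an open set $V\supset F=F_T(m)$. By properness, there is $\rho>0$ such that $|\Phi_T(z)-m|\le4\rho$ implies $z\in V$. Choose $t<T$ with $M(T-t)<\rho$. By \eqref{eq:speed} and \eqref{eq:nest}, $F$ has an open neighborhood $U$ whose closure is a compact subset of $\Omega_t\cap\{|\Phi_t-m|<\rho\}$. The two lemmas give an $\eps$-section $s$ at $t$, with $\eps<\rho$, of degree $\pm1$ over $\overline U$. For the convex set $B=\{m'\in\Delta^\circ:|m'-m|<2\rho\}$, we then have
\[
s^{-1}(U)\subset B,\qquad U\subset s(B)\subset V.
\]
We check the two conditions of (T1).

\emph{Homology.} The map $s:s^{-1}(U)\to U$ is a proper map of degree $\pm1$ between open subsets of $\R^n$. By Poincar\'e duality, every homology class of $U$ has the form $\omega\frown[U]$, where $\omega$ is a compactly supported cohomology class. This class equals $\pm s_*(s^*\omega\frown[s^{-1}(U)])$, so $s_*$ is onto. The map $s:s^{-1}(U)\to V$ factors through the contractible set $B$. Hence $U\to V$ is zero on reduced homology.

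\emph{Loops.} Let $V_0$ be the component of $V$ that contains $s(B)$, let $p:\widetilde V\to V_0$ be its universal cover, and let $\tilde s:B\to\widetilde V$ be a lift of $s$. Fix a component $U_0$ of $U$, and let $q\le\infty$ be the order of the image of $\pi_1(U_0)$ in $\pi_1(V_0)$. Every component $\widetilde U_j$ of $p^{-1}(U_0)$ covers $U_0$ with $q$ sheets. The map $\tilde s:s^{-1}(U_0)\to p^{-1}(U_0)$ is proper, so it has a degree $d_j$ over each $\widetilde U_j$. Take $z\in U_0$. Since $s^{-1}(z)$ is compact, $\tilde s$ attains only finitely many points of $p^{-1}(z)$. Its degrees at these points add up to the degree of $s$ at $z$. Thus some $d_j$ is nonzero, $q$ is finite, and $q\sum_jd_j=\pm1$. Therefore $q=1$, and every loop in $U_0$ is null-homotopic in $V$. This proves 2).

By the area formula for the locally Lipschitz map $\Phi_T$, the set $F_T(m)$ is finite for almost every $m$. A finite cell-like set is a point. Finally, let the game be analytic. Using the analytic extension of the system, we see that $F_T(m)$ is the zero set of an analytic map defined on a neighborhood of it. By (T3) it is a polyhedron, and so it is a retract of a neighborhood. If it is cell-like, it is therefore contractible, and (T3) forces it to be a point. Thus 2) implies 3). The converse is immediate.
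\end{proof}

\begin{remark}
Under (A2), any fixed number of forward backward sweeps from a fixed initial guess returns a policy that is continuous in $m$. The same is true of any feedback policy that is Lipschitz in the current distribution. The worst-case exploitability of all these methods is at least $\Gamma(T)$.
\end{remark}

\section{Distributed Play in the Finite Network}

\subsection{Game Formulation}

There are $N$ nodes, of which $N_c$ have class $c$. We assume that $N_c/N\to\pi_c$, and take $N$ so large that $N_c\ge\pi_cN/2$. Node $i$ has class $c(i)$ and state $X_i(t)$. The empirical distributions of the classes form $m^N(t)\in\Delta$. We write $\Av\, y_i=\sum_i\pi_{c(i)}y_i/N_{c(i)}$ for the population average. The network is a stochastic matrix $W$ with column sums at most $K$, and node $i$ is subject to the field
\[
\theta_i(t)=\sum_jW_{ij}\,e_{(c(j),X_j(t))},
\]
where $e_{(c,x)}$ is a unit mass. The \emph{mixing defect} is
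\[
\xi_N=\max_{X\in\mathcal S^N}\Av\,|\theta_i-\theta(m^N)|,\qquad \xi=\limsup_{N\to\infty}\xi_N.
\]
We call the networks \emph{well-mixed} if $\xi=0$. Constants $C$ depend only on the game, $K$, and $T$.

\begin{remark}\label{rem:graph}
Let class $c$ have nominal degree $k_c\ge1$, and let $w_c$ be proportional to $k_c\pi_c$. The degree-weighted finite game of \cite{AS} corresponds to $W_{ij}=k_{c(j)}/\sum_lk_{c(l)}$, for which $\xi=0$.

For a sparse network, fix an integer $d$, give node $i$ exactly $dk_{c(i)}$ half-edges, and pair the half-edges uniformly at random. Let $W_{ij}$ be the fraction of the half-edges of $i$ that lead to $j$. The column sums are at most $\max k_c/\min k_c$, and $\xi_N\le Cd^{-1/2}$ with probability tending to one. Indeed, fix a configuration and sign vectors $\chi_i\in\{\pm1\}^{\mathcal C\times\mathcal S}$. The variable $\Av\,\langle\chi_i,\theta_i-\theta(m^N)\rangle$ has mean $o(1)$, uniformly in these choices. Switching two pairs changes it by at most $C/(dN)$. By Azuma's inequality for pairings \cite{Wormald}, it exceeds its mean by $y$ with probability at most $2e^{-y^2dN/C}$. A union bound over the $e^{O(N)}$ choices gives the claim.
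\end{remark}

A \emph{$b$-local profile} consists of an undirected observation graph of maximum degree at most $b$ and a strategy for each node. The action $a_i(t)$ is a predictable functional of a private random seed, the path of node $i$, and the paths of its neighbors in the observation graph. The seeds are independent. The graph and the strategies may depend on $N$, $T$, $W$, and the identities and classes of the nodes. They may not depend on $m$. Full observation is the case $b=N-1$.

Under $\mathbb P_m$, the initial states are independent of each other and of the seeds, with $X_i(0)\sim m_{c(i)}$. Let $J_i$ be the expected cost of node $i$. Let $J_i^*$ be the infimum of this cost over all unilateral deviations, which may use $m$ and observe every path. The \emph{worst-case regret} and the \emph{fluctuation} of a profile are
\[
\mathcal R=\sup_{m\in\Delta}\Av\,(J_i-J_i^*),\qquad D=\sup_{m\in\Delta}\,\sup_{t\le T}\ \E_m\big|m^N(t)-\E_mm^N(t)\big|.
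\]
Every Markov perfect equilibrium has $\mathcal R=0$. Let $\mathcal R_N(T,b)$ be the infimum of $\mathcal R$ over the $b$-local profiles.

\subsection{The Minimax Regret}

\begin{thm}\label{thm:finite}
Assume (A1), and fix $T>0$. There are constants $c_0>0$ and $C$ for which the following hold.
\begin{enumerate}
\item If $b_N\le c_0\log N$, then $\liminf_N\mathcal R_N(T,b_N)\ge\Gamma(T)-C\sqrt\xi$.
\item If $b_N\to\infty$, then $\limsup_N\mathcal R_N(T,b_N)\le\Gamma(T)+C\sqrt\xi$.
\item If (A4) holds and $b_N/\log N\to\infty$, then $\limsup_N\mathcal R_N(T,b_N)\le C\sqrt\xi$.
\end{enumerate}
\end{thm}

\begin{proof}
We use four lemmas. The first two compare an arbitrary profile with the mean-field game.

\begin{lem}\label{lem:lower}
Every profile satisfies $\Gamma(T)\le\mathcal R+C(\xi_N+D)^{1/2}$.
\end{lem}

\begin{lem}\label{lem:upper}
There is a function $\psi$, depending only on the game and $T$, with $\psi(e)\to0$ as $e\to0$ and the following property. Fix a profile and $m\in\Delta$. Let $\hat m\in\Delta$ and the policy $\alpha$ be functions of the initial states, and suppose that
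\[
\E_m|\hat m-m|+\Av\,\E_m\int_0^T|a_i(t)-\alpha_{c(i)}(t,X_i(t))|\,dt\le e.
\]
Then $\Av\,(J_i-J_i^*)\le\E_m\Ex_T(\hat m,\alpha)+\psi(e)+C(\xi_N^{1/2}+N^{-1/4})$.
\end{lem}
\begin{proof}For both lemmas, see Appendix C.\end{proof}

\begin{lem}\label{lem:conc}
Every $b$-local profile satisfies $D\le Ce^{C(b+1)}N^{-1/2}$.
\end{lem}
\begin{proof}See Appendix D.\end{proof}

\begin{lem}\label{lem:signal}
Assume (A4) and $b_N/\log N\to\infty$. Fix $0<\eps<\min(1,T/2)$ and a finite $\eps$-net $\mathcal N$ of $\Delta$. For large $N$, there are a function $\hat m\in\mathcal N$ of the initial states and a $b_N$-local profile on $[0,2\eps]$, after which each node holds a guess $\hat m_i\in\mathcal N$, such that, uniformly in $m$,
\[
\E_m|\hat m-m|\le\eps+o(1),\qquad \Av\,\mathbb P_m(\hat m_i\ne\hat m)\le\eps+o(1).
\]
\end{lem}
\begin{proof}See Appendix E.\end{proof}

For 1), choose $c_0$ so small that Lemma \ref{lem:conc} gives $D\le CN^{-1/4}$, and apply Lemma \ref{lem:lower}.

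For 2), fix a continuous selection $\sigma$ and an integer $\ell$. Partition the nodes into blocks that contain between $\ell$ and $C\ell$ nodes of each class, and link all nodes within each block. Node $i$ computes the empirical distribution $\hat m_i\in\Delta$ of the initial states in its block and follows the policy $\sigma(\hat m_i)$. Apply Lemma \ref{lem:upper} with $(\hat m,\alpha)=(m,\sigma(m))$. Since $\sigma$ is uniformly continuous and $\E_m|\hat m_i-m|\le C\ell^{-1/2}$, we may take $e\to0$ as $\ell\to\infty$, uniformly in $m$ and $N$. Let $N\to\infty$, then let $\ell\to\infty$, and take the infimum over $\sigma$.

For 3), first note that $\inf_\alpha\Ex_T(m,\alpha)=0$ for every $m$. Indeed, adding $\gamma\|a\|_2^2$ to $v$ makes the minimizer of $H$ unique and continuous. Schauder's theorem, applied on the $M$-Lipschitz paths in $\Delta$, then gives an MFE of the modified game. Its exploitability in the original game is $O(\gamma)$. We can therefore assign to each point of $\mathcal N$ a policy with exploitability at most $\eps$. Run the profile of Lemma \ref{lem:signal}, and from time $2\eps$ on let node $i$ follow the policy assigned to $\hat m_i$. Lemma \ref{lem:upper} applies to $\hat m$ and its policy with $e=C\eps+o(1)$. Let $N\to\infty$ and then $\eps\to0$.
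\end{proof}

\begin{cor}\label{cor:main}
Assume (A1)--(A3), and let $T_0>0$.
\begin{enumerate}
\item Let $\xi=0$, $b_N\to\infty$, and $b_N=o(\log N)$. Then $\mathcal R_N(T,b_N)\to0$ for every $T\le T_0$ if and only if all equilibrium sets with horizon at most $T_0$ are cell-like. For an analytic game, this holds if and only if they are all single points.
\item Suppose that some equilibrium set with horizon at most $T_0$ is not cell-like. Then there are $T\le T_0$ and $\gamma>0$ such that, on every network with $\xi_N\le\gamma$, every profile with $\mathcal R\le\gamma$ has $D\ge\gamma$. In particular, every Markov perfect equilibrium has $D\ge\gamma$.
\end{enumerate}
\end{cor}
\begin{proof}
In 1), Theorem \ref{thm:finite} gives $\mathcal R_N(T,b_N)\to\Gamma(T)$, and Theorem \ref{thm:rigid} applies. In 2), Theorem \ref{thm:rigid} gives $T\le T_0$ with $\Gamma(T)>0$. Choose $\gamma$ with $\gamma+C\sqrt{2\gamma}<\Gamma(T)$, and use Lemma \ref{lem:lower}.
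\end{proof}

By Remark \ref{rem:graph}, part 2) covers random graphs with large but fixed degrees. On these graphs, by Lemma \ref{lem:conc}, no profile with a fixed observation radius has $\mathcal R\le\gamma$ when $N$ is large.

\section{Results for the IoBT Game}

The game of \cite{AS} has the states susceptible ($S$), exposed ($E$), latent ($L$), and infected ($I$). Let $\Theta$ and $\eta$ be the masses that $\theta$ gives to $I$ and to $S$. For a node of degree $k$ attacked at rate $\lambda$, put $R(\Theta)=\lambda+k\Theta$ and $L(\Theta)=(1-\lambda)(1-\Theta)^k$. The action $\alpha$ is the probability of accepting information without inspection. We take the rates from the transition diagram in \cite{AS}:
\begin{gather*}
S\to I:\ \alpha R(\Theta),\qquad S\to E:\ (1-\alpha)R(\Theta),\qquad S\to L:\ (1-\alpha)L(\Theta),\\
E\to I:\ (1-\delta)\beta^E,\qquad E\to S:\ (1-\delta)(1-\beta^E),\qquad L\to S:\ 1-\delta,\qquad I\to S:\ \nu.
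\end{gather*}
An infected node pays at a constant rate $c_I$, a susceptible node pays at rate $(Q-Q_T)^2$, and there are no other costs. Here $Q_T$ is a target and, with $F^M=\lambda k\eta-k\Theta-\lambda$, the quality of information is
\[
Q=\alpha\big[L(\Theta)(k\eta+1)+F^M\big]+(1-\alpha)\big[\beta^LL(\Theta)(k\eta+1-\kappa\delta)+\beta^E\big(F^M-\kappa\delta(1-L(\Theta))\big)\big].
\]
We restrict $\alpha$ to $[a_0,1-a_0]$ with $0<a_0<1/2$, so that (A1) holds. If $0<\lambda<1$, $\delta<1$, and $\nu>0$, then (A4) holds for the transition $S\to I$.

\begin{prop}\label{prop:iobt}
Consider one class with $k=Q_T=10$ and any $c_I\ge0$, $\nu>0$, and $\beta^E\in[0,1]$. There are $a_0,\delta,\beta^L,\kappa\in(0,1)$ and $T\le2$ such that $\Gamma(T)>0$ for all sufficiently small $\lambda>0$.
\end{prop}

\begin{proof}
First let $\lambda=0$. The face of $\Delta$ on which $E$ and $I$ are empty is invariant. On this face the game reduces to a two-state game on $\{S,L\}$, with $\eta=\mu(S)$. Take the limiting parameters $a_0=0$, $\delta=\beta^L=1$, and $\kappa=1/20$. Then $u(L)=0$. Writing $u=u(S)$ and $\bar\alpha=1-\alpha$, the shooting system becomes
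\[
\frac{d\eta}{dr}=\bar\alpha\eta,\qquad \frac{du}{dr}=\min_{0\le\bar\alpha\le1}\Big\{\Big(9-10\eta+\frac{\bar\alpha}{20}\Big)^2-\bar\alpha u\Big\},\qquad \eta(0)=z,\quad u(0)=0,
\]
where the first equation uses the minimizer. We extend the system beyond $\eta\in[0,1]$ by the same formulas. The minimizer is $0$ if $10u\le9-10\eta$, and it is $1$ if $10u\ge9.05-10\eta$.

Clearly $\Phi_2(0)=0$. For $z=0.899$, the solution on $[0,2]$ has $\bar\alpha=0$ and $u=10^{-4}r$, so $\Phi_2(0.899)=0.899$.

Now let $z=0.45$. Throughout, $\eta\ge0.45$, $u\ge0$, and $du/dr\ge-u$. Up to $r_1=\log(3/2)$ we have $\eta\le0.675$, so $du/dr\ge5-u$ and $u(r_1)\ge5/3$. On $[r_1,r_1+1]$ it follows that $10u\ge50/(3e)>4.55\ge9.05-10\eta$. Hence $\bar\alpha=1$ on this interval, and $\Phi_2(0.45)\ge0.45e>1$. Thus
\[
\Phi_2(0)<0.95,\qquad \Phi_2(0.45)>0.95,\qquad \Phi_2(0.899)<0.95.
\]

The coefficient of $\bar\alpha$ in $Q$ stays away from zero for nearby parameters, so the solutions depend continuously on the parameters. The three inequalities therefore persist for some $a_0>0$, $\delta<1$, and $\beta^L<1$. For these values the two-state game satisfies (A1)--(A3). Its equilibrium set $F_2(0.95)$ has points on both sides of $0.45$ and omits $0.45$, so it is disconnected. By Theorem \ref{thm:rigid}, the two-state game has a positive gap at some $T\le2$.

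A continuous selection for the four-state game restricts to one for the face, with the same exploitability there. Hence $\Gamma(T)>0$ when $\lambda=0$. By Gronwall's inequality, $\Ex_T$ is continuous in $\lambda$, uniformly in $(m,\alpha)$. So $\Gamma(T)>0$ for small $\lambda>0$.
\end{proof}

The source of the multiplicity is the quality of information. When many nodes pause to inspect, fewer are transmitting. This makes the susceptible state more costly and a pause more attractive. For these parameters and well-mixed networks, Theorem \ref{thm:finite} shows that the minimax regret has a positive limit when $1\ll b\ll\log N$ and tends to zero when $b\gg\log N$. By Lemma \ref{lem:lower}, no law of large numbers for Markov perfect equilibria can hold at this horizon uniformly in the initial distribution.

\section{Conclusion}

Under (A1)--(A3), we have characterized the finite-state games that can be played with few observations and no announced distribution, at all horizons up to a given one. For analytic games, the criterion is uniqueness of the MFE. We have also identified the limiting regret and, under (A4), the order of the number of observations that removes it. Three restrictions should be kept in mind. The lower bounds concern the worst initial distribution, as is natural against an attacker, and do not show that typical distributions are bad. The upper bounds use observation links chosen by the designer. On networks of bounded degree, the results carry the error $C\sqrt\xi$, so they are informative only when the degrees are large.

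\section*{Appendix A: Proof of Lemma \ref{lem:section}}

The function $(m,z)\mapsto\Ex_T(m,\alpha^z)$ is continuous on the compact set $\{(m,z):m\in\Delta,\ |\Phi_T(z)-m|\le1\}$, and it vanishes where $\Phi_T(z)=m$. Hence, if $s$ is an $\eps$-section, the selection $\sigma(m)=\alpha^{s(m)}$ has worst-case exploitability tending to zero with $\eps$.

Conversely, let $\sigma$ be a continuous selection with exploitability at most $\eps'$, and put $s(m)=\mu^{m,\sigma(m)}(T)$. This map is continuous. All solutions of \eqref{eq:hj} lie in a fixed bounded set. By (A2) and compactness, for each $\gamma>0$ there is $C_\gamma$ such that, on this set,
\[
|G_c(x,y,a,\theta)-G_c(x,y,a^*_c(x,u,\theta),\theta)|\le\gamma+C_\gamma\big[H_c(x,a,u,\theta)-h_c(x,u,\theta)\big].
\]
For $\alpha=\sigma(m)$ and $\mu=\mu^{m,\alpha}$, identity \eqref{eq:expl} now gives
\[
\int_0^T\big|f(\mu,\alpha)-f(\mu,a^*(u^\mu,\theta(\mu)))\big|\,dt\le C(\gamma+C_\gamma\eps').
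\]
So $(\mu,u^\mu)$, read backward from $T$, solves \eqref{eq:shoot} with $z=s(m)$ up to a forcing term of this size in $L^1$. Gronwall's inequality gives $|\Phi_T(s(m))-m|\le C(\gamma+C_\gamma\eps')$. Choose $\gamma$ small, and then $\eps'$ small. \hfill$\square$

\section*{Appendix B: Proof of Lemma \ref{lem:degree}}

Fix $m_0\in\Delta^\circ$. Call $t\in[0,T_0]$ \emph{good} if $F_t(m_0)$ lies in a single component of $\Omega_t$, and denote that component by $O_t$. The time $0$ is good, with $O_0=\Delta^\circ$. We first prove the lemma for compact subsets of $O_t$. We then show that every $t$ is good and that $O_t=\Omega_t$.

\emph{Step 1: the conclusion holds if $t$ is good and $Q\subset O_t$.} Enlarge $Q$ to a compact connected subset of $O_t$ that contains $F_t(m_0)$. Let $\eps$ be smaller than the distance from $\Phi_t(Q)$ to $\partial\Delta$, and let $s$ be an $\eps$-section at $t$. Then $s(\partial\Delta)$ misses $Q$, so $Q$ lies in one component $O$ of $\R^n\setminus s(\partial\Delta)$. The straight homotopy to the identity shows that $\deg(\Phi_t\circ s,\Delta^\circ,m_0)=1$. The product formula \cite[Thm.~5.1]{Deimling} states that
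\[
\deg(\Phi_t\circ s,\Delta^\circ,m_0)=\sum_{O'}\deg(s,\Delta^\circ,O')\,\deg(\Phi_t,O',m_0),
\]
where $O'$ ranges over the bounded components of $\R^n\setminus s(\partial\Delta)$. Only $O$ meets $\Phi_t^{-1}(m_0)$. Hence $O$ is bounded, and $\deg(s,\Delta^\circ,O)$ divides $1$.

\emph{Step 2: if $t$ is good and $z\in O_t$, then every $t'$ near $t$ is good and $z\in O_{t'}$.} Choose a compact connected $Q\subset O_t$ that contains $z$ and a neighborhood of $F_t(m_0)$. By \eqref{eq:speed} and properness, $F_{t'}(m_0)\subset Q\subset\Omega_{t'}$ for $t'$ near $t$.

\emph{Step 3: if $0<T\le T_0$ and every $t<T$ is good, then $\Omega_T$ is connected.} Let $z_1,z_2\in\Omega_T$. By \eqref{eq:nest}, they belong to $\Omega_t$ for all $t\le T$. Put
\[
t_1=\sup\{t\le T:\ z_1,z_2\in O_{t'}\text{ for all }t'<t\}.
\]
Step 2, applied at time $0$, gives $t_1>0$. Take $t<t_1$. By hypothesis 1), Lemma \ref{lem:section}, and Step 1, there are $\eps$-sections $s$ at $t$, with $\eps$ arbitrarily small, whose images contain both points. Write $z_j=s(m_j)$ for $j=1,2$. By \eqref{eq:speed}, $s$ is also an $\eps'$-section at $t_1$, where $\eps'=\eps+M(t_1-t)$ can be made as small as we wish.

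The segment from $\Phi_{t_1}(z_j)$ to $m_0$ is a fixed compact subset of $\Delta^\circ$, and $|m_j-\Phi_{t_1}(z_j)|\le\eps'$. For small $\eps'$, the segment from $m_j$ to $m_0$ therefore stays at distance more than $\eps'$ from $\partial\Delta$. Its image under $s$ is a path in $\Omega_{t_1}$ from $z_j$ to $s(m_0)$. Moreover, the distance from $s(m_0)$ to the compact set $F_{t_1}(m_0)\subset\Omega_{t_1}$ tends to zero with $\eps'$. Hence $z_1$, $z_2$, and some point of $F_{t_1}(m_0)$ lie in one component of $\Omega_{t_1}$.

If $t_1<T$, then $t_1$ is good and this component is $O_{t_1}$. Step 2 then contradicts the definition of $t_1$. So $t_1=T$, and $z_1,z_2$ lie in one component of $\Omega_T$.

\emph{Step 4.} By Step 2, the good times form a relatively open subset of $[0,T_0]$. If some time were not good, there would be a smallest one, $T>0$. Step 3 would make $\Omega_T$ connected, and $T$ would be good. Thus all times are good. By Step 3 every $\Omega_t$ is connected, and Step 1 completes the proof. \hfill$\square$

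\section*{Appendix C: Proofs of Lemmas \ref{lem:lower} and \ref{lem:upper}}

For a path $y$, write $\|y\|=\int_0^T|y(t)|\,dt+|y(T)|$. Fix a profile and $m$, and write $\E=\E_m$. Let $\mu$ be a continuous path in $\Delta$, which may depend on the initial states, and let $u=u^\mu$. We claim that
\begin{equation}\label{eq:verify}
\big|J_i^*-\E\,u_{c(i)}(0,X_i(0))\big|\le C\big(\E\|\theta_i-\theta(\mu)\|\big)^{1/2}.
\end{equation}

Let node $i$ deviate to $a_i'$, with resulting expectation $\E'$ and cost $J_i'$. As functionals of the seeds and paths, only the intensities of node $i$ change. By (A1), they change by factors $\rho_y\in[1/K,K]$. By Girsanov's theorem for point processes, the new law has a density process $Z$ with $Z_0=1$. The drift of $Z^2$ is $Z^2\sum_{y\ne X_i}(\rho_y-1)^2G_{c(i)}(X_i,y,a_i,\theta_i)\le CZ^2$, so $\E Z_T^2\le C$. Since $\|\theta_i-\theta(\mu)\|$ is bounded, the Cauchy--Schwarz inequality gives
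\[
\E'\|\theta_i-\theta(\mu)\|\le C\big(\E\|\theta_i-\theta(\mu)\|\big)^{1/2}.
\]
Dropping the class index, Dynkin's formula and \eqref{eq:hj} give
\begin{align*}
J_i'-\E\,u(0,X_i(0))={}&\E'\int_0^T\big[H(X_i,a_i',u,\theta_i)-h(X_i,u,\theta(\mu))\big]dt\\
&+\E'\big[g(X_i(T),\theta_i(T))-g(X_i(T),\theta(\mu(T)))\big].
\end{align*}
Replacing $\theta_i$ by $\theta(\mu)$ changes the right side by at most $C\E'\|\theta_i-\theta(\mu)\|$. What remains is nonnegative, and it is zero when $a_i'$ is a measurable minimizer of $H(X_i,\cdot,u,\theta(\mu))$. This proves \eqref{eq:verify}.

\emph{Proof of Lemma \ref{lem:lower}.} Let $p(t)=\E\,m^N(t)$, so that $p(0)=m$. Fix $\bar a\in A$ and $\gamma\in(0,1)$, and define the policy
\[
\alpha_c(t,x)=\frac{\gamma\bar a+N_c^{-1}\sum_{i:c(i)=c}\E\big[a_i(t)\mathbf 1\{X_i(t)=x\}\big]}{\gamma+p_c(t,x)}\in A.
\]
The profile does not depend on $m$. Conditioning on the initial states therefore shows that, for each $t$, the numerator and the denominator are polynomials in $m$. By dominated convergence, $m\mapsto\alpha$ is a continuous selection.

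Put $e=\xi_N+D+\gamma$. Then $\Av\,\E|\theta_i(t)-\theta(p(t))|\le e$ for all $t$. In the expected drift of $m^N$, replace each $\theta_i$ by $\theta(p)$ and use that $G$ is affine in $a$. This gives $|\dot p-f(p,\alpha)|\le Ce$ almost everywhere. Hence $\sup_t|p-\mu|\le Ce$ for $\mu=\mu^{m,\alpha}$. The same replacement in the costs, followed by Jensen's inequality for $v$, gives $\Av\,J_i\ge J(m,\alpha)-Ce$. Averaging \eqref{eq:verify} gives
\[
\Av\,J_i^*\le\sum_{c,x}\pi_cm_c(x)u^\mu_c(0,x)+C\sqrt e.
\]
Since $e$ is bounded, $\Ex_T(m,\alpha)\le\mathcal R+C\sqrt e$ for every $m$. Thus $\Gamma(T)\le\mathcal R+C\sqrt e$, and we let $\gamma\to0$. \hfill$\square$

\emph{Proof of Lemma \ref{lem:upper}.} Let $\mu=\mu^{\hat m,\alpha}$ and $e'=e+\xi_N+N^{-1/2}$. The drift of $m^N$ differs from $f(m^N,\alpha)$ by at most $C(\xi_N+\Av\,|a_i-\alpha_{c(i)}(t,X_i)|)$. Its martingale part has expected supremum at most $CN^{-1/2}$, and $\E|m^N(0)-\hat m|\le Ce'$. By Gronwall's inequality,
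\[
\E\sup_t|m^N-\mu|\le Ce',\qquad\text{and hence}\qquad \Av\,\E\|\theta_i-\theta(\mu)\|\le Ce'.
\]
Let $\psi_0$ be a concave modulus of continuity of $v$ in $a$. By Jensen's inequality, $\Av\,J_i\le\E J(\hat m,\alpha)+Ce'+T\psi_0(e/T)$. By \eqref{eq:verify},
\[
\Av\,J_i^*\ge\E\sum_{c,x}\pi_cm^N_c(0,x)u^\mu_c(0,x)-C\sqrt{e'}.
\]
Replacing $m^N(0)$ by $\hat m$ costs at most $Ce'$. Subtracting the two bounds proves the lemma. \hfill$\square$

\section*{Appendix D: Proof of Lemma \ref{lem:conc}}

Let $\Lambda$ bound the rates. For each node $i$ and state $y$, take an independent unit Poisson process on $[0,T]\times[0,\Lambda]$. At an atom $(t,\zeta)$, node $i$ jumps to $y$ if $X_i(t-)\ne y$ and $\zeta\le G_{c(i)}(X_i(t-),y,a_i(t),\theta_i(t-))$. The whole system is then a function of $N$ independent inputs. Each input consists of the initial state, the seed, and the Poisson processes of one node.

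Resample the input of node $j$, and run the two systems together. Let $\mathcal Z(t)$ consist of $j$ and all nodes whose two paths differ by time $t$. Consider a node $i\notin\mathcal Z(t-)$. It has the same state in both systems. It also takes the same action, unless it observes a member of $\mathcal Z(t-)$. Its two fields differ by at most $2\sum_{l\in\mathcal Z(t-)}W_{il}$. It therefore joins $\mathcal Z$ at rate at most
\[
C\Big(\mathbf 1\{i\text{ observes a member of }\mathcal Z\}+\sum_{l\in\mathcal Z}W_{il}\Big).
\]
The sum of these rates is at most $C(b+K)|\mathcal Z|$, and nodes join one at a time. Hence $\frac{d}{dt}\E|\mathcal Z|^2\le3C(b+K)\E|\mathcal Z|^2$, and $\E|\mathcal Z(T)|^2\le e^{C(b+1)}$. The Efron--Stein inequality now gives $\operatorname{Var}m^N_c(t,x)\le Ne^{C(b+1)}/N_c^2$, uniformly in $m$ and $t$. \hfill$\square$

\section*{Appendix E: Proof of Lemma \ref{lem:signal}}

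We use the Poisson construction of Appendix D. In this appendix, constants may also depend on $\eps$ and $\mathcal N$. Label the points of $\mathcal N$ by strings of $B\ge1$ bits, and put
\[
\eps'=\frac{\eps}{8B},\qquad \ell=\big\lfloor\min\{(b_N\log N)^{1/2},\ \log^2N\}\big\rfloor,\qquad \tau=(\ell\log N)^{-1/2}.
\]
Then $\ell=o(b_N)$, $\ell/\log N\to\infty$, $\ell\tau\to\infty$, and $\tau\log N\to0$.

\emph{The observation graph.} Form disjoint groups of $\ell$ nodes of class $c^\circ$. Arrange them in layers $j=0,\dots,j_1$, with $2^j$ groups in layer $j$ and $j_1$ as large as possible. Thus $j_1=O(\log N)$ and $2^{j_1}\ge N_{c^\circ}/(4\ell)$. On the groups of each layer, place a $d_0$-regular multigraph whose normalized adjacency matrix has norm at most $1/10$ on vectors of mean zero. Powers of expanders provide such multigraphs, with an absolute constant $d_0$ \cite{HLW}. The links are as follows.
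\begin{itemize}
\item The members of the root group observe a common set of $\ell$ nodes of each class.
\item Each group in a layer $j<j_1$ has two children in layer $j+1$. The members of a child observe all members of the $d_0$ groups adjacent to its parent.
\item Every node of the network observes all members of one group in the last layer. These assignments are spread evenly over that layer.
\end{itemize}
All degrees are $O(\ell)$, and so they are at most $b_N$ for large $N$.

\emph{The strategies.} The root group computes the empirical distribution of the initial states in its sample and rounds it to a nearest point $\hat m\in\mathcal N$. Then $\E|\hat m-m|\le\eps+C\ell^{-1/2}$. From time $\eps$ on, the bits of $\hat m$ are passed down one after another. Each layer uses one slot of length $\tau$ per bit, so the transmission ends before time $2\eps$ when $N$ is large.

To send $\chi\in\{+1,-1\}$, the members of a group play $a^{\chi}$ in the first half of their slot and $a^{-\chi}$ in the second half. Let $Y$ be the number of their jumps $x^\circ\to y^\circ$ in the first half minus the number in the second half. All their observers read the sign of $Y$. Each child adopts the majority of its $d_0$ readings, counted with multiplicity. Each node forms $\hat m_i$ from its readings of the last layer. Ties and invalid labels are resolved by a fixed rule, and nodes that are not sending play a fixed action.

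\emph{Enough senders are in state $x^\circ$.} Let a slot start at $t_0\ge\eps$, and condition on the past at time $t_0-\eps$. By (A4), the Poisson processes of a node of class $c^\circ$ have probability at least some $2\varphi>0$ of forcing it to be in $x^\circ$ at time $t_0$. For this it suffices that their only atoms in $(t_0-\eps,t_0]$ follow a shortest admissible path to $x^\circ$, with marks below the minimum of the rates along that path. These events are conditionally independent across nodes. By the Chernoff bound, a group has fewer than $\varphi\ell$ members in $x^\circ$ with probability at most $e^{-\varphi\ell/4}$. There are at most $BN$ transmissions, and $\ell/\log N\to\infty$. So, with probability $1-o(1)$, every transmission starts with at least $\varphi\ell$ senders in $x^\circ$.

\emph{Few transmissions fail.} Condition on the past at the start $t_0$ of a slot of layer $j$, and suppose that all groups of this layer have enough senders in $x^\circ$. For each group, let $Y^0$ be the signed count obtained from the same atoms when the states and fields are frozen at their values at $t_0$. These variables are conditionally independent, and each is a difference of two independent Poisson variables. By (A4), $\chi Y^0$ has mean at least $c_1\ell\tau$ for some $c_1>0$, and its variance is at most $C\ell\tau$. Hence $\chi Y^0\le c_1\ell\tau/2$ with probability at most $p_N=C/(\ell\tau)\to0$. The probability that this happens for more than a fraction $\eps'/2$ of the layer is at most $(2p_N^{\eps'/2})^{2^j}$. The sum of these bounds over all layers and bits is $o(1)$.

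During the slot, each node jumps with probability at most $C\tau$. Since $W$ is stochastic, each field changes by at most $C\tau$ in expectation. The true and frozen intensities of a sender thus differ by at most $C\tau$ in expectation, which gives $\E|Y-Y^0|\le C\ell\tau^2$. By Markov's inequality, the probability that $|Y-Y^0|\ge c_1\ell\tau/2$ for more than a fraction $\eps'/2$ of the layer is at most $C\tau$. The sum over all slots is $O(\tau\log N)=o(1)$. Therefore, with probability $1-o(1)$ uniformly in $m$, at most a fraction $\eps'$ of the transmissions in each slot are misread.

\emph{Errors do not accumulate.} Work on this event, and fix a bit. Suppose that at most a fraction $\eps'$ of the groups in layer $j$ hold the wrong value, as is true for $j=0$. Then the readings of that layer are wrong for a fraction $y\le2\eps'\le1/4$ of its groups. By the spectral bound and Chebyshev's inequality, the fraction of groups with at least half of their neighbors read wrongly is at most
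\[
\frac{y/100}{(1/2-y)^2}\le\frac y4\le\eps'.
\]
Each group has exactly two children, so the same bound holds for the wrong values in layer $j+1$. By induction, at most a fraction $2\eps'$ of the readings of the last layer are wrong.

Each group of the last layer serves at most $2N/2^{j_1}$ nodes, and each node has weight at most $2/N$ in $\Av$. Summing over the $B$ bits, the nodes with $\hat m_i\ne\hat m$ have total weight at most $8B\eps'=\eps$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol. 6, 2006.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
\bibitem{AS} N. Abuzainab and W. Saad, ``A multiclass mean-field game for thwarting misinformation spread in the Internet of Battlefield Things (IoBT),'' arXiv:1802.06887, 2018.
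\bibitem{GMS} D. A. Gomes, J. Mohr, and R. R. Souza, ``Continuous time finite state mean field games,'' \emph{Appl. Math. Optim.}, vol. 68, 2013.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton Univ. Press, 2019.
\bibitem{BC} E. Bayraktar and A. Cohen, ``Analysis of a finite state many player game using its master equation,'' \emph{SIAM J. Control Optim.}, vol. 56, 2018.
\bibitem{CP} A. Cecchin and G. Pelino, ``Convergence, fluctuations and large deviations for finite state mean field games via the master equation,'' \emph{Stochastic Process. Appl.}, vol. 129, 2019.
\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer, and G. Pelino, ``On the convergence problem in mean field games: a two state model without uniqueness,'' \emph{SIAM J. Control Optim.}, vol. 57, 2019.
\bibitem{CDF} A. Cecchin, L. Di Persio, and N. Fraccarolo, ``A uniqueness result for finite-state mean field games with non-separable Hamiltonian,'' arXiv:2607.22537, 2026.
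\bibitem{Lacker} D. Lacker, ``On the convergence of closed-loop Nash equilibria to the mean field game limit,'' \emph{Ann. Appl. Probab.}, vol. 30, 2020.
\bibitem{HL} B. Hajek and M. Livesay, ``On non-unique solutions in mean field games,'' arXiv:1903.05788, 2019.
\bibitem{LS} D. Lacker and A. Soret, ``A case study on stochastic games on large graphs in mean field and sparse regimes,'' \emph{Math. Oper. Res.}, vol. 47, 2022.
\bibitem{NT} E. Neuman and S. Tuschmann, ``Stochastic games on large sparse graphs,'' arXiv:2602.15557, 2026.
\bibitem{CR} M. Cirant and D. F. Redaelli, ``On the unimportance of distant players in sparse stochastic differential network games,'' arXiv:2604.27157, 2026.
\bibitem{HRT} T. Hutchcroft, O. Rospuskova, and O. Tamuz, ``Local coordination and the geometry of social networks,'' arXiv:2602.12571, 2026.
\bibitem{Perrin} S. Perrin, M. Lauri\`ere, J. P\'erolat, R. \'Elie, M. Geist, and O. Pietquin, ``Generalization in mean field games by learning master policies,'' arXiv:2109.09717, 2021.
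\bibitem{BA} P. Benjamin and A. Abate, ``Networked communication for mean-field games with function approximation and empirical mean-field estimation,'' arXiv:2408.11607, 2024.
\bibitem{Balasko} Y. Balasko, ``The graph of the Walras correspondence,'' \emph{Econometrica}, vol. 43, 1975.
\bibitem{KM} E. Kohlberg and J.-F. Mertens, ``On the strategic stability of equilibria,'' \emph{Econometrica}, vol. 54, 1986.
\bibitem{Lamport} L. Lamport, ``Buridan's principle,'' \emph{Found. Phys.}, vol. 42, 2012.
\bibitem{MMP} A. Makur, E. Mossel, and Y. Polyanskiy, ``Broadcasting on random directed acyclic graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Lacher70} R. C. Lacher, ``Cellularity criteria for maps,'' \emph{Michigan Math. J.}, vol. 17, 1970.
\bibitem{Lacher77} R. C. Lacher, ``Cell-like mappings and their generalizations,'' \emph{Bull. Amer. Math. Soc.}, vol. 83, 1977.
\bibitem{GGK} L. G\'orniewicz, A. Granas, and W. Kryszewski, ``On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts,'' \emph{J. Math. Anal. Appl.}, vol. 161, 1991.
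\bibitem{Loj} S. \L ojasiewicz, ``Triangulation of semi-analytic sets,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 18, 1964.
\bibitem{BH} A. Borel and A. Haefliger, ``La classe d'homologie fondamentale d'un espace analytique,'' \emph{Bull. Soc. Math. France}, vol. 89, 1961.
\bibitem{Wormald} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1999.
\bibitem{Deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, 2006.
\end{thebibliography}

\end{document}
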